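# Sequential Estimation in Minification Processes from Rises and Falls Alone

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A time series is sometimes recorded only through the directions of its successive changes. For i.i.d. observations with a continuous distribution this record says nothing about the distribution, since all orderings are equally likely. For dependent observations it can be informative. As an example, take the minification process

$$X_i=k\min(X_{i-1},Z_i),\qquad k>1, \tag{1.1}$$

of Tavares (1980) and Lewis and McKenzie (1991). Put $U_i=1$ if $X_i>X_{i-1}$ (a *rise*) and $U_i=0$ otherwise (a *fall*). If the marginal distribution is exponential, then $EU_i=k/(2k-1)$, and $k$ can be estimated by $\hat k_n=\bar U_n/(2\bar U_n-1)$.

Jacob (1998, Chapter 3) based a sequential procedure on this estimator; see also Balakrishna and Jacob (2003). The reciprocal of (1.1) is the max-autoregressive process of Alpuim (1989) and Davis and Resnick (1989). For Fréchet marginals, Lebedev (2008) gave the corresponding sign estimator, and Ferreira and Ferreira (2012, Section 6) review it along with others. For Gaussian series, inference from rises and falls is treated by Kedem (1994) and Bandt and Shiha (2007).

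In all this work on signs the family of distributions is specified in advance, and the specification matters. If $k=2$ and the marginal is uniform, then $EU_i=2-2\log 2$ and $\hat k_n$ converges to about $2.70$.

We ask how much of the model can be learned from $U_1,U_2,\dots$ when the innovation distribution is unknown, and how many observations this takes. The answer has three parts.

* The rises and falls determine the copula of the whole process. If the innovation distribution function has a finite positive derivative at zero, they determine $k$ and the entire innovation distribution up to scale. If the coefficient is random, they determine its distribution too.
* Under a smoothness condition of order $\beta$ at zero, an interval of width $2d$ for $k$ with guaranteed coverage requires a sample size of exact order $d^{-2-1/\beta}$. Observing all the ranks would not improve this order.
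* Over the same class, estimating the function that specifies the copula to accuracy $d$ requires a sample size whose *logarithm* has exact order $d^{-1}\log(1/d)$.

The lower bounds hold for all sequential procedures. We know of no earlier identification theorem or optimal rate for this problem. A result of similar spirit for a different model is that of Kwaśnicki (2020), who recovers a random walk from its distributions on a half-line.

Section 2 treats identification. Section 3 deals with the estimation of $k$, which uses runs of rises. Section 4 deals with the estimation of the copula, which uses runs of falls.

## 2. Identification of the Model

Write $W_i=kZ_i$, so that $X_i=\min(kX_{i-1},W_i)$. Throughout, the $W_i$ are positive i.i.d. random variables with a continuous distribution function $G$ and $E\log^+(1/W_i)<\infty$. We work with the stationary solution $X_i=\min_{j\ge0}k^jW_{i-j}$. Its distribution function $F$ is continuous. With $\bar F=1-F$ and $\bar G=1-G$,

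$$\bar F(x)=\bar G(x)\bar F(x/k)=\prod_{j\ge0}\bar G(x/k^j). \tag{2.1}$$

The sum $\Sigma(x)=\sum_{j\ge0}G(x/k^j)$ is finite, so $F(x)<1$ if and only if $G(x)<1$. Also $F\ge G$, and Bonferroni's inequalities give

$$\Sigma(x)-\tfrac12\Sigma(x)^2\le F(x)\le\Sigma(x). \tag{2.2}$$

Almost surely, a fall occurs at time $i$ exactly when $W_i<X_{i-1}$, and then $X_i=W_i$. Let $F^{-1}$ be the left-continuous quantile function, and for $0<p<1$ define

$$r_m=P[U_1=\dots=U_m=0],\qquad R(p)=G(F^{-1}(p)),\qquad \Theta(p)=\frac{p-R(p)}{1-R(p)}.$$

We call $R$ the *dependence function*. It is the quantile function of $G(X_0)$. By (2.5) below, $R(p)$ is also the probability that the process, given that it is above its $p$-quantile, is not above it one step later.

**Theorem 2.1.**

(i) *For two processes of the form (1.1), possibly with different coefficients, the following are equivalent:*

* (a) *they have the same $r_m$ for all $m\geq1$;*
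* (b) *they have the same law of $\{U_i\}$;*
* (c) *they have the same $R$;*
* (d) *they have the same law of $\{F(X_i)\}$.*

(ii) *If $G$ is regularly varying at zero with index $\rho\in(0,\infty)$, then*

$$1-k^{-\rho}=\lim_{p\downarrow0}\frac{R(p)}p,\qquad \left(\frac{F^{-1}(p)}{F^{-1}(1/2)}\right)^{\rho}=\lim_{j\to\infty}\frac{\Theta^j(p)}{\Theta^j(1/2)}, \tag{2.3}$$

*where $\Theta^j$ is the $j$-th iterate. In particular, among processes with $G(x)\sim cx$ at zero for some $c>0$, the numbers $r_m$ determine $k$, and determine $F$ and $G$ up to a common scale factor.*

Some condition is needed in (ii). If $g$ is an increasing homeomorphism of $(0,\infty)$ with $g(kx)=k'g(x)$, then $\{g(X_i)\}$ is a minification process with coefficient $k'$ and the same rises and falls.

Now consider the random coefficient model

$$X_i=\min(K_iX_{i-1},W_i), \tag{2.4}$$

where the $K_i>1$ are i.i.d. and independent of the $W_i$. Its stationary solution is $X_i=\min_{j\ge0}K_i\cdots K_{i-j+1}W_{i-j}$. Let $r_{l,m}$ be the probability of $l$ falls, followed by one unrestricted step, followed by $m$ falls.

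**Theorem 2.2.** *Consider the models (2.4) in which $G$ is strictly increasing on $\{x>0:G(x)<1\}$ and $G(x)\sim cx$ at zero for some $c>0$. Among these, the numbers $r_m$ and $r_{l,m}$, $l,m\geq1$, determine the distribution of $K_1$, and determine $G$ up to scale.*

Two lemmas prepare the proofs.

**Lemma 2.1.** *In both models, $m!\,r_m=E[G(X_0)^m]$.*

**Proof.** The event in question is $\{X_0>W_1>\dots>W_m\}$. Given $X_0$, its probability is $G(X_0)^m/m!$. ∎

**Lemma 2.2.** *In the model (1.1), $F(x/k)=\Theta(F(x))$ whenever $0<F(x)<1$.*

**Proof.** Let $x'=F^{-1}(F(x))\le x$. By (2.1),
$$\bar G(x')\bar F(x'/k)=\bar G(x)\bar F(x/k)>0.$$
Both factors are nonincreasing functions, so $G(x)=G(x')=R(F(x))$. Substitute this in (2.1). ∎

**Proof of Theorem 2.1.** (i) Clearly (b) implies (a). A distribution on $[0,1]$ is determined by its moments, so (a) implies (c) by Lemma 2.1.

Put $Y_i=F(X_i)$. Then $X_i=F^{-1}(Y_i)$ a.s., and $F^{-1}$ is strictly increasing. Hence $U_i=1\{Y_i>Y_{i-1}\}$ a.s., and (d) implies (b).

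Finally, $\{Y_i\}$ is a stationary Markov chain. From $P[X_0>x,X_1>y]=\bar G(y)\bar F(\max(x,y/k))$ and (2.1),

$$P[Y_0>p,\ Y_1>p']=\min\{(1-p)(1-R(p')),\ 1-p'\}. \tag{2.5}$$

Thus (c) implies (d).

(ii) There is $\lambda<1$ with $G(x/k)\le\lambda G(x)$ for all small $x$. Dominated convergence and (2.2) give $F(x)\sim G(x)/(1-k^{-\rho})$ as $x\downarrow0$. This proves the first formula in (2.3), and shows that $F$ is regularly varying with index $\rho$.

By Lemma 2.2, $\Theta^j(p)=F(k^{-j}F^{-1}(p))$, which gives the second formula. When $\rho=1$ the two formulas yield $k$ and $F$ up to scale, and (2.1) then yields $G$. ∎

The constant $1-k^{-\rho}$ is the extremal index found by Alpuim (1989). The second limit in (2.3) is the classical Koenigs linearisation of a map at a fixed point.

**Proof of Theorem 2.2.** Put $V_i=G(X_i)$ and $\xi_i=G(W_i)$. The $\xi_i$ are i.i.d. uniform, and

$$V_i=\min\{\xi_i,\ G(K_iG^{-1}(V_{i-1}))\}. \tag{2.6}$$

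By Lemma 2.1, the $r_m$ determine the law $\pi$ of $V_0$. Its survival function $s$ is positive on $[0,1)$, because for large $n$
$$s(u)\ge(1-u)^nP[K_1\cdots K_nX_0>G^{-1}(u)]>0.$$

Let $h_m(u)=E[V_1^m\mid V_0=u]$, which by (2.6) is continuous on $(0,1)$. Given $V_0=v$, the sub-probability density of $V_l$ on the event of $l$ falls is $(v-u)^{l-1}/(l-1)!$ for $0<u<v$. Therefore

$$(l-1)!\,m!\,r_{l,m}=\int_0^1t^{l-1}\int_{(t,1)}h_m(v-t)\,\pi(dv)\,dt .$$

Suppose that two models have the same $r_m$ and $r_{l,m}$. Fix $m$ and let $\delta$ be the difference of their functions $h_m$. Since $l$ is arbitrary, $\int_{(t,1)}\delta(v-t)\pi(dv)=0$ for almost every $t$. Integrating over $t\in(1-z,1)$ gives

$$\int_0^z\delta(u)\,s(1-(z-u))\,du=0,\qquad 0<z<1.$$

The theorem of Titchmarsh (1926) states that if $f,g\in L^1(0,1)$ and $f*g=0$ a.e. on $(0,1)$, then $f=0$ a.e. on $(0,a)$ and $g=0$ a.e. on $(0,b)$ for some $a,b\geq0$ with $a+b\ge1$. Since $s>0$, we get $\delta=0$.

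Thus the law of $V_1$ given $V_0=u$ is determined for every $u$. Dividing its survival function at $y$ by $1-y$ gives that of $G(K_1G^{-1}(u))$. The $p$-quantile of this variable is $T_p(u)=G(\kappa_pG^{-1}(u))$, where $\kappa_p$ is the $p$-quantile of $K_1$. Hence $\kappa_p=\lim_{u\downarrow0}T_p(u)/u$ is determined for every $p$.

Let $\kappa=\kappa_{1/2}>1$. For $G(x)<1$, the number $G(x/\kappa)$ is the unique solution $u$ of $T_{1/2}(u)=G(x)$. By iteration, $cx=\lim_j\kappa^jG(x/\kappa^j)$ is a known function of $G(x)$. This determines $cG^{-1}$, as required. ∎

## 3. Sequential Interval Estimation of $k$

We return to the model (1.1). Fix $0<\beta\le1$, $L\ge2$, $1<k_0<k_1$ and $0<\alpha<1/2$. Let $\mathcal C$ be the class of processes with $k\in[k_0,k_1]$ for which there is $c>0$ such that

$$|G(x)-cx|\le L(cx)^{1+\beta}\quad\text{for all }x>0,\qquad cEW_1\le L. \tag{3.1}$$

The class contains the exponential processes with these coefficients. Away from zero it imposes no smoothness beyond continuity. Since $\{U_i\}$, $k$ and $R$ do not depend on the scale, we take $c=1$.

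From now on $C,c_1,c_2,\dots$ denote positive constants depending only on $\beta,L,k_0,k_1,\alpha$, and $C$ may change from line to line. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

A *procedure* consists of an a.s. finite stopping time $N$ of $U_1,U_2,\dots$ and an estimate computed from $U_1,\dots,U_N$. Let $n_k(d)$ be the infimum of $\sup_{\mathcal C}EN$ over all procedures whose estimate lies within $d$ of $k$ with probability at least $1-\alpha$, for every process in $\mathcal C$.

Our estimator uses $U_1,\dots,U_{2n}$. For $0\le m\le n+1$ let
$$A_m=\#\{0\le i<n:\ U_{i+1}=\dots=U_{i+m}=1\},$$
so that $A_0=n$. Put

$$h=n^{2\beta/(2\beta+1)},\qquad \hat m=\max\{m\le n:A_m\ge h\},\qquad k_n^*=\frac{A_{\hat m}}{\max(1,A_{\hat m+1})}. \tag{3.2}$$

**Theorem 3.1.** *For all sufficiently small $d$,*
$$n_k(d)\asymp d^{-2-1/\beta}.$$
*This order is attained by the interval $[k_n^*-d,\ k_n^*+d]$ with $n=\lceil Cd^{-2-1/\beta}\rceil$. The lower bound remains true for procedures that observe the ranks of $X_0,\dots,X_n$ at each time $n$.*

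The first condition in (3.1), and the perturbation used for the lower bound, are modelled on the tail index problem of Hall and Welsh (1984). Here no extreme values are observed, and we must show that long runs of rises can take their place.

The proof rests on three lemmas. We use the notation

$$B_m=\{U_1=\dots=U_m=1\},\qquad a_m=P(B_m),\qquad \phi_m(x)=P[B_m\mid X_0=x].$$

From (2.2) and (3.1),

$$G(x)\le F(x)\le Cx\quad(x>0),\qquad \Big|F(x)-\frac{k}{k-1}x\Big|\le Cx^{1+\beta}\quad(0<x\le1). \tag{3.3}$$

**Lemma 3.1.** *For every process in $\mathcal C$, every $m\ge0$ and $0<y\le\infty$:*

1. $P[B_m,\ X_m\le y]\le Ck^{-m}\min(y,1)$;
2. $c_1k^{-m}\le a_m\le c_2k^{-m}$;
3. $|a_{m+1}/a_m-1/k|\le Ck^{-m\beta}$.

**Proof.** Put $x^*=Lk^3$, so that $\bar G(x^*)\le k^{-3}$ by Markov's inequality. Define the nonincreasing functions
$$w(x)=\min(x,x^*)^{-3},\qquad \Psi(x)=w(x)e^{-k^3G(x)}.$$
Considering $kx\le x^*$ and $kx>x^*$ separately, we see that $\bar G(kx)w(kx)\le k^{-3}w(x)$. Since $G$ is continuous,

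$$\begin{aligned}E[\Psi(X_1)U_1\mid X_0=x]&=\bar G(kx)\Psi(kx)+\int_x^{kx}\Psi\,dG\\&\le k^{-3}w(x)e^{-k^3G(kx)}+k^{-3}w(x)\big(e^{-k^3G(x)}-e^{-k^3G(kx)}\big)\\&=k^{-3}\Psi(x).\end{aligned}$$

Iteration gives

$$P[B_m,\ X_m\le y\mid X_0=x]\le k^{-3m}\frac{\Psi(x)}{\Psi(y)}\le C\left(\frac{k^{-m}\min(y,1)}{\min(x,1)}\right)^3. \tag{3.4}$$

Let $\eta=k^{-m}\min(y,1)$. By (3.3), $P[\min(X_0,1)\le x]\le Cx$ for all $x$. Hence
$$E\min\Big\{1,\frac{\eta^3}{\min(X_0,1)^3}\Big\}\le\int_0^1C\eta t^{-1/3}dt\le C\eta .$$
This proves part 1 and the upper bound in part 2.

If $X_0=x$ and $W_j>k^jx$ for $1\le j\le m$, then $B_m$ occurs. So $\phi_m(x)\ge1-\sum_{j=1}^mG(k^jx)\ge1-Ck^mx$. Also $F(x)\ge G(x)\ge x/2$ for $x\le(2L)^{-1/\beta}$. Integrating $\phi_m$ over $x\le c_3k^{-m}$, with $c_3$ small, gives the lower bound in part 2.

For part 3 let
$$J(x)=P[U_0=0,\ X_0\le x]=\int_0^x\bar F\,dG.$$
We have $a_m=\int\phi_m\,dF$ and, by stationarity, $a_m-a_{m+1}=\int\phi_m\,dJ$. With $S=J-(1-1/k)F$ this gives
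$$a_m/k-a_{m+1}=\int\phi_m\,dS .$$
Since $|J-G|\le FG$, (3.1) and (3.3) show that $|S(x)|\le C\min(x,1)^{1+\beta}$ for $0\le x\le\infty$.

The event $B_m$ is $\{W_j>X_{j-1},\ 1\le j\le m\}$, and for fixed innovations each $X_{j-1}$ is nondecreasing in $X_0$. Therefore $\phi_m$ is nonincreasing, and $\{\phi_m>t\}$ is an interval with endpoints $0$ and some $x_t\in[0,\infty]$. By (3.4) with $y=\infty$, we have $\min(x_t,1)\le Ck^{-m}t^{-1/3}$. As $S$ is continuous,

$$\Big|\int\phi_m\,dS\Big|=\Big|\int_0^1S(x_t)\,dt\Big|\le Ck^{-m(1+\beta)}\int_0^1t^{-(1+\beta)/3}dt\le Ck^{-m(1+\beta)} .$$

Division by $a_m$ completes the proof. ∎

**Lemma 3.2.** *For every process in $\mathcal C$, $\operatorname{Var}A_m\le Cna_m$. If $A'_m$ is the corresponding count for falls, then $\operatorname{Var}A'_m\le Cnm$ for $m\ge1$.*

**Proof.** Run two chains with the same innovations, one from $x$ and one from a stationary value $X_0'$. They agree at time $t\ge1$ unless $W_t>k^t\min(x,X_0')$. Now $\bar G(y)\le(L/y)^{1/2}$, and $EX_0^{-1/2}\le C$ by (3.3). So the chains disagree with probability at most $Ck^{-t/2}(1+x^{-1/2})$.

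By the Markov property, for $A\in\sigma(X_i:i\le m)$ and $B\in\sigma(X_i:i\ge m+t)$,

$$|P(A\cap B)-P(A)P(B)|\le Ck^{-t/2}E[1_A(1+X_m^{-1/2})]. \tag{3.5}$$

Part 1 of Lemma 3.1 gives
$$E[1_{B_m}X_m^{-1/2}]\le Ck^{-m}\int_0^\infty\min(1,z^{-2})\,dz\le Ca_m.$$
Thus two summands of $A_m$ at lag $m+t$ have covariance at most $Ca_mk^{-t/2}$. At lag $j\le m$ their covariance is at most $a_{m+j}\le Ca_mk^{-j}$. Summation gives the first claim.

For $A'_m$, bound the covariances by $1$ at lags up to $m$, and use (3.5) at the other lags. ∎

The next lemma is the standard two-point argument. It applies to any parameter with values in a metric space.

**Lemma 3.3.** *Suppose that two processes have parameter values more than $2d$ apart, and that their laws of the data up to time $n$ are within $(1-2\alpha)/2$ in total variation. If a procedure is accurate to within $d$ with probability at least $1-\alpha$ under both, then $EN\ge n(1-2\alpha)/2$ under each.*

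**Proof.** Consider the event that $N\le n$ and the estimate is within $d$ of the first value. It has probability at most $\alpha$ under the second process, and at least $P[N\le n]-\alpha$ under the first. Hence $P[N\le n]\le2\alpha+(1-2\alpha)/2$ under the first. The roles can be exchanged. ∎

**Proof of Theorem 3.1.** *Upper bound.* Let $m_-$ be the largest $m$ with $c_1nk^{-m}\ge2h$. Let $m_+$ be the smallest $m$ with $c_2nk^{-m}\le h/2$. For large $n$, uniformly over $\mathcal C$, we have $0\le m_-<m_+\le n$ and $m_+-m_-\le C$. Moreover $nk^{-m}\asymp h$ for $m_-\le m\le m_+$.

By Lemma 3.2 and Chebyshev's inequality, there is $c_4$ such that, with probability at least $1-\alpha$,
$$\Big|\frac{A_m}{na_m}-1\Big|\le c_4h^{-1/2}\qquad\text{for all }m_-\le m\le m_+ .$$
For large $n$ this event implies $A_{m_-}\ge h>A_{m_+}$. As $A_m$ is nonincreasing in $m$, it follows that $m_-\le\hat m<m_+$. Part 3 of Lemma 3.1 then gives

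$$\Big|\frac{A_{\hat m+1}}{A_{\hat m}}-\frac1k\Big|\le Ch^{-1/2}+C(h/n)^\beta\le Cn^{-\beta/(2\beta+1)} .$$

Hence $|k_n^*-k|\le Cn^{-\beta/(2\beta+1)}$ on this event, which proves the upper bound.

*Lower bound.* The first process has $k=k_0$ and $G$ uniform on $(0,1)$. It lies in $\mathcal C$.

For small $\varepsilon$ put $\gamma=1+\beta\varepsilon^\beta$. Let $G_1(x)=\varepsilon(x/\varepsilon)^\gamma$ for $x\le\varepsilon$, and $G_1=G$ elsewhere. Let $X^{(1)}$ be the process with coefficient $k$ and innovation distribution $G_1$. The second process is
$$X_i^{(2)}=\varepsilon\big(X_i^{(1)}/\varepsilon\big)^\gamma .$$
It has the same ranks as $X^{(1)}$. Its coefficient is $k^\gamma$, and its innovation distribution is
$$G_2(z)=z\quad(z\le\varepsilon),\qquad G_2(z)=\min\{1,\varepsilon(z/\varepsilon)^{1/\gamma}\}\quad(z>\varepsilon).$$

For $\varepsilon<z\le1$,
$$0\le z-G_2(z)\le z(\gamma-1)\log(z/\varepsilon)\le z^{1+\beta}.$$
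The bound $|z-G_2(z)|\le z^{1+\beta}$ is immediate for $z>1$. The innovations are at most $\varepsilon^{1-\gamma}\le e^{1/e}<L$. So $X^{(2)}$ lies in $\mathcal C$ for small $\varepsilon$. Choose $\varepsilon$ so that $\beta\varepsilon^\beta k\log k=3d$. Then $k^\gamma-k>2d$.

It remains to compare $X$ with $X^{(1)}$. Couple their past innovations by the quantile transform. Then $W^{(1)}_i\ge W_i$, with equality unless $W_i<\varepsilon$. Both initial values are at most $1$, so
$$P[X_0\ne X_0^{(1)}]\le\sum_{j\ge0}\min(\varepsilon,k^{-j})\to0\qquad(\varepsilon\to0).$$
The Kullback–Leibler divergence is
$$\int\log\frac{dG}{dG_1}\,dG=\varepsilon(\gamma-1-\log\gamma)\le\tfrac12\varepsilon^{1+2\beta}.$$
By Pinsker's inequality, the two laws of $(X_0,W_1,\dots,W_n)$ are within $o(1)+\frac12(n\varepsilon^{1+2\beta})^{1/2}$ in total variation. The same then holds for the ranks, and for the rises and falls.

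Lemma 3.3 now applies with $n\asymp\varepsilon^{-1-2\beta}\asymp d^{-2-1/\beta}$. ∎

## 4. Sequential Estimation of the Dependence Function

By (2.5), the function $R$ specifies the copula of the process. We measure the error of an estimate by
$$\|\hat R-R\|_1=\int_0^1|\hat R(p)-R(p)|\,dp.$$
Let $n_R(d)$ be the infimum of $\sup_{\mathcal C}EN$ over all procedures with $P[\|\hat R-R\|_1\le d]\ge1-\alpha$ throughout $\mathcal C$.

**Theorem 4.1.** *For all sufficiently small $d$,*
$$\log n_R(d)\asymp\frac1d\log\frac1d .$$
*This order is attained by a procedure that only counts runs of falls. The lower bound holds even if it is known that $k=k_0$.*

Runs of falls give moments of $G(X_0)$, and the upper bound will follow by inverting them. For the lower bound it is not enough to match these moments, because a procedure may use every pattern of rises and falls. We match instead the moments in two variables of the region under the graph of $G$. The construction is a planar counterpart of the Chebyshev construction in Proposition 2 of Kong and Valiant (2017).

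**Lemma 4.1.** *For each integer $M\ge5$ there are increasing homeomorphisms $\Gamma_+,\Gamma_-$ of $[0,1]$ with $|\Gamma_\pm(x)-x|\le\pi/(2M)$, such that*
$$\Delta(x,y)=1\{y<\Gamma_+(x)\}-1\{y<\Gamma_-(x)\}$$
*has the following properties on the unit square.*

1. $\iint(1-y)|\Delta|\ge1/(8M)$.
2. *For every bounded measurable $H$ and every polynomial $\Pi$ of total degree at most $M-3$,*
$$\Big|\iint\Delta H\Big|\le\sup|H-\Pi|+\frac{\sup|H|}{M!}.$$

**Proof.** Put $\theta=\pi/M$ and $t_j=\frac12\big(1-\cos((j-\frac12)\theta)\big)$ for $1\le j\le M$. Let $I_j=(t_j,t_{j+1})$ and
$$\Delta_0(x,y)=\sum_{j=1}^{M-1}(-1)^j1_{I_j}(x)1_{I_j}(y).$$
Let $Q_a$ be the Chebyshev polynomial with $Q_a(\cos z)=\cos az$. Then

$$\int_{I_j}Q_a'(1-2x)\,dx=\sin(aj\theta)\sin(a\theta/2). \tag{4.1}$$

If $a,b\ge1$ and $a+b\le M-1$, the orthogonality of the discrete sine vectors gives
$$\sum_{j=1}^{M-1}(-1)^j\sin(aj\theta)\sin(bj\theta)=-\sum_{j=1}^{M-1}\sin(aj\theta)\sin((M-b)j\theta)=0 .$$
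The corresponding products $Q_a'(1-2x)Q_b'(1-2y)$ span the polynomials of total degree at most $M-3$. So $\Delta_0$ is orthogonal to all these polynomials.

Taking $a=1$ in (4.1) gives $|I_j|\le\pi/(2M)$ and
$$\iint|\Delta_0|=\frac M2\sin^2\frac{\pi}{2M}\ge\frac1{2M}.$$
The function $|\Delta_0|$ is invariant under $(x,y)\mapsto(1-x,1-y)$. Hence $\iint(1-y)|\Delta_0|\ge1/(4M)$.

We first define two nondecreasing step-like functions. On $I_j$ let $(\Gamma_+,\Gamma_-)$ equal $(t_{j+1},t_j)$ for even $j$, and $(t_j,t_{j+1})$ for odd $j$. Elsewhere let both be the identity. This pair gives $\Delta=\Delta_0$ a.e.

Now replace them, on the closure of each $I_j$, by increasing homeomorphisms of that interval. Choose these so close in $L^1$ that $\iint|\Delta-\Delta_0|\le1/M!$. Both properties follow. ∎

Let $k=k_0$ and $q=1/k$. Define distribution functions on $[0,1]$ by

$$G_\pm(x)=x\quad(0\le x\le q),\qquad G_\pm(q+(1-q)x)=q+(1-q)\Gamma_\pm(x)\quad(0\le x\le1).$$

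The two corresponding processes lie in $\mathcal C$ as soon as $\pi/(2M)\le Lq^2$.

**Lemma 4.2.** *Let $D=4/(1-q)^2$. For these two processes:*

1. $\|R_+-R_-\|_1\ge c_5/M$;
2. *the laws of $(U_1,\dots,U_n)$ are within $2(n+1)D^M/(M-2)!$ in total variation.*

**Proof.** The chain $V_i=G_\pm(X_i)$ has the same rises and falls as $X_i$. It satisfies $V_i=\min\{\xi_i,T_\pm(V_{i-1})\}$, where the $\xi_i$ are i.i.d. uniform and
$$T_\pm(u)=G_\pm(ku)\quad(u\le q),\qquad T_\pm(u)=1\quad(u\geq q).$$
In particular $T_\pm(u)=ku$ on $[0,q^2]$. The two maps differ only on $(q^2,q)$, which both send onto $(q,1)$.

On the rectangle $\Omega=(q^2,q)\times(q,1)$ put
$$\tilde\Delta(u,y)=1\{y<T_+(u)\}-1\{y<T_-(u)\}.$$
Then $\tilde\Delta(u,y)=\Delta(x',y')$, where $ku=q+(1-q)x'$ and $y=q+(1-q)y'$.

By (2.1), both stationary laws of $V_i$ have survival function $s(u)=\prod_{j\ge0}(1-q^ju)$ on $[0,q]$. Let $f=-s'$. The product rule gives

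$$f\ge s(q)>0,\qquad |f^{(j)}|\le(1-q)^{-j-1}\qquad\text{on }(0,q). \tag{4.2}$$

Since $T_\pm=1$ on $[q,1]$, the law of $V_0$ depends only on the restriction to $[0,q]$ of the law of $V_{-1}$. We may therefore give $V_{-1}$ the stationary law for $T_+$ in both chains. Each chain is then stationary from time $0$.

*Part 1.* For $y\in(q,1)$, the two survival functions of $V_0$ differ by
$$(1-y)\int_{q^2}^q\tilde\Delta(u,y)f(u)\,du.$$
For fixed $y$, the function $\tilde\Delta(\cdot,y)$ does not change sign, because $T_\pm$ are monotone. The $L^1$ distance between two quantile functions equals that between the survival functions. Hence
$$\|R_+-R_-\|_1\ge s(q)\iint_\Omega(1-y)|\tilde\Delta|\ge\frac{s(q)\,q(1-q)^3}{8M}.$$

*Part 2.* Let $\Phi$ be any function of $(U_0,\dots,U_n)$ with values in $[0,1]$. As in Lindeberg's method, we change one transition at a time. For $0\le t\le n+1$, let $E_t$ be the expectation when the steps into times $0,\dots,t-1$ use $T_+$ and the later steps use $T_-$. We have to bound $E_{n+1}\Phi-E_0\Phi$.

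Fix $t\le n$. For a binary word $v$ of length $t$, introduce two functions:

* $f_v$ is the sub-probability density on $(0,q)$ of $V_{t-1}$ on the event $(U_0,\dots,U_{t-1})=v$, under $T_+$;
* $\psi_v(y)$ is the expectation of $\Phi(v,1,U_{t+1},\dots,U_n)$ given $V_t=y$, under $T_-$.

We first bound their derivatives.

From a state $y\in(q,1)$ the next state is uniform. Thus, if $\psi(y)$ is the conditional expectation of a $[0,1]$-valued function of finitely many future signs, then
$$\psi(y)=\int_0^y\psi^{[0]}+\int_y^1\psi^{[1]},\qquad q<y<1.$$
Here $\psi^{[0]},\psi^{[1]}$ are functions of the same kind involving one sign fewer. So $\psi'=\psi^{[0]}-\psi^{[1]}$ on $(q,1)$. By induction on the number of signs, $\psi_v$ is a polynomial on $(q,1)$, and

$$|\psi_v^{(l)}|\le2^l\quad\text{on }(q,1),\qquad l\ge0. \tag{4.3}$$

Next, write $P(v)$ for the probability of the word $v$. For $0<u<q$,
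$$f_{v0}(u)=P(v)-\int_0^uf_v,\qquad f_{v1}(u)=\int_{qu}^uf_v+q(1-u)f_v(qu).$$
The two terms of $f_{v1}$ correspond to a rise to the innovation and to a multiplication by $k$. Starting from $f$ for the empty word, these formulas show that every $f_v$ exists and is smooth.

Put $b_j(t)=\sum_{|v|=t}\sup_{(0,q)}|f_v^{(j)}|$ for $j\ge0$, and $b_{-1}(t)=1$. Differentiating $j$ times and summing over $v$ gives
$$b_j(t+1)\le q\,b_j(t)+\big(2+(j+1)q^j\big)b_{j-1}(t)\le q\,b_j(t)+(1-q)D\,b_{j-1}(t).$$
The last step uses $(j+1)q^j\le1/(1-q)$. By (4.2) and induction on $t$,

$$b_j(t)\le D^{j+1}\qquad\text{for all }j,t\ge0. \tag{4.4}$$

Now compare $E_{t+1}$ with $E_t$. They differ only in the step into time $t$, and only when $V_{t-1}=u\in(q^2,q)$. The contribution of a fall at that step is the same for both. The contribution of a rise is
$$\int_u^T\psi_v+(1-T)\psi_v(T),\qquad T=T_\pm(u)\in(q,1).$$
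Its derivative with respect to $T$ is $(1-T)\psi_v'(T)$. Consequently

$$E_{t+1}\Phi-E_t\Phi=\iint_\Omega\tilde\Delta\,H_t,\qquad H_t(u,y)=\sum_{|v|=t}f_v(u)(1-y)\psi_v'(y). \tag{4.5}$$

From (4.3) and (4.4),
$$|\partial_u^j\partial_y^lH_t|\le D^{j+1}(l+2)2^l\le D^{j+l+2}\qquad\text{on }\Omega.$$
The two side lengths of $\Omega$ add up to less than $1$. So $H_t$ is within $D^M/(M-2)!$ of its Taylor polynomial of total degree $M-3$ at the centre of $\Omega$.

The affine map of the unit square onto $\Omega$ preserves degrees and has Jacobian less than $1$. Part 2 of Lemma 4.1 therefore bounds the absolute value of (4.5) by
$$\frac{D^M}{(M-2)!}+\frac{D^2}{M!}\le\frac{2D^M}{(M-2)!}.$$
Summing over $t=0,\dots,n$ completes the proof. ∎

**Proof of Theorem 4.1.** *Lower bound.* Take $M=\lfloor c_5/(3d)\rfloor$, so that $\|R_+-R_-\|_1>2d$. Choose $n$ by
$$n+1=\Big\lfloor\frac{(1-2\alpha)(M-2)!}{4D^M}\Big\rfloor .$$
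Lemmas 4.2 and 3.3 give $n_R(d)\ge n(1-2\alpha)/2$. By Stirling's formula, $\log n\sim M\log M\asymp d^{-1}\log(1/d)$.

*Upper bound.* We use Proposition 1 of Kong and Valiant (2017). It states that if two distributions on $[-1,1]$ have vectors $\mu,\mu'$ of first $M$ moments, then their Wasserstein distance is at most
$$C/M+C3^M\|\mu-\mu'\|_2,$$
with $C$ an absolute constant. This distance equals the $L^1$ distance between their quantile functions.

Let $\mu_m=\int_0^1R^m$ and $\hat\mu_m=m!\,A'_m/n$ for $1\le m\le M$. These estimates use $n+M$ signs. They are unbiased by Lemma 2.1, and Lemma 3.2 gives
$$E\|\hat\mu-\mu\|_2\le CM\cdot M!/\sqrt n.$$

List the nondecreasing step functions from $(0,1)$ to $[0,1]$ with rational values and rational jump points. For each, compute the Euclidean distance from its moment vector to $\hat\mu$. Let $\hat R$ be the first one whose distance is within $n^{-1/2}$ of the infimum over the list.

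Since the list approximates $R$ in $L^1$, this infimum is at most $\|\hat\mu-\mu\|_2$. So the moment vector of $\hat R$ is within $2\|\hat\mu-\mu\|_2+n^{-1/2}$ of $\mu$. Hence

$$E\|\hat R-R\|_1\le\frac CM+\frac{C3^MM\cdot M!}{\sqrt n}. \tag{4.6}$$

With $n=(3^MM^2M!)^2$ the right side is at most $C/M$. Take $M=\lceil C/(\alpha d)\rceil$. Markov's inequality gives the required coverage, and $\log(n+M)\le Cd^{-1}\log(1/d)$. ∎

For a fixed number $n$ of signs, (4.6) and Lemma 4.2 show that the minimax value of $E\|\hat R-R\|_1$ over $\mathcal C$ has exact order $\log\log n/\log n$. Theorems 3.1 and 4.1 give orders only, and we have not determined the best constants. For the random coefficient model (2.4) we have proved identification but no rates.
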